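# A Tight k/n Rate for k×k Perspective Reformulations of Scaled Diagonally Dominant Quadratics over Nonnegative Semicontinuous Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frangioni, Gentile and Hungerford strengthen convex quadratic programs with semicontinuous variables by extracting positive semidefinite k×k blocks from the Hessian and convexifying each block. We determine, up to an absolute constant, how much of the integrality gap the best choice of blocks is guaranteed to close. We consider problems with $n$ nonnegative bounded semicontinuous variables, no side constraints, and a Hessian that is a sum of positive semidefinite 2×2 blocks. For every $2\le k\le n$, the worst-case fraction is $\Theta(k/n)$. On a cycle, no splitting of the objective into convex $k$-variable pieces and a convex remainder closes more than $4k/n$ of the gap. The matching guarantee is independent of the condition number, the linear costs and the lengths of the intervals. For sums of 3×3 blocks, the fraction can be zero for all $k<n/2$.

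**Keywords:** *Mixed-Integer Quadratic Programming, Semicontinuous variables, Perspective Reformulation, Scaled Diagonal Dominance, Integrality gap.*

## 1 Introduction

Let $N=\{1,\dots,n\}$ and consider the problem

$$
\begin{aligned}
z^*=\min\ & f(x,y)=x^TQx+q^Tx+c^Ty\\
\text{s.t. }\ & l_iy_i\le x_i\le u_iy_i,\quad y_i\in\{0,1\}\qquad i\in N,
\end{aligned}\tag{1}
$$

where $Q$ is positive semidefinite (PSD). We assume throughout that $0\le l_i\le u_i<\infty$. Let $z_0$ be the value of the continuous relaxation of (1).

Frangioni, Gentile and Hungerford [12] improve on $z_0$ by writing $Q$ as a sum of PSD k×k blocks and a PSD remainder. The quadratic form of each block is then replaced by its convex envelope over the semicontinuous constraints. Let $z_k$ be the bound given by the best such decomposition, so that $z_n=z^*$. The same paper singles out the *2×2-decomposable* matrices, for which 2×2 blocks suffice with no remainder. These are exactly the PSD matrices that are weakly scaled diagonally dominant.

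For such a matrix every term of the objective fits inside a block, so one might expect small blocks to close a substantial part of the gap $z^*-z_0$. We show that in the worst case the fraction closed is only proportional to $k/n$. There is an absolute constant $\gamma>0$ such that, for all $2\le k\le n$,

$$
\gamma\,\frac kn\ \le\ \inf\ \frac{z_k-z_0}{z^*-z_0}\ \le\ 4\,\frac kn ,\tag{2}
$$

where the infimum is over the instances of (1) with 2×2-decomposable $Q$ and $z^*>z_0$.

The right inequality limits what any better choice of decomposition can achieve. It remains true when the blocks are arbitrary convex functions. The left inequality shows that no 2×2-decomposable instance is worse by more than a constant factor, and it takes most of the work. We prove it by rounding: a dual solution defines a metric on the variables, we partition this metric hierarchically, and we assemble a feasible point from solutions of $k$-variable subproblems. For $k\ge3$ the guarantee holds even if no remainder is allowed, whereas for $k=2$ the remainder is indispensable.

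The model of [12] also has linear side constraints. They are omitted from (1) because they can create a gap even when $Q=0$, where no decomposition helps. Corollary 5.1 states what the guarantee gives in their presence.

Section 2 reviews earlier work, and Section 3 defines the bounds and derives their dual form. Section 4 contains the examples. Section 5 proves the guarantee, using a result on metric spaces that is proved in Appendix A. Section 6 concludes.

We use the following notation. The feasible set of (1) is $X=\prod_iX_i$, where $X_i=\{(0,0)\}\cup([l_i,u_i]\times\{1\})$. The feasible set of the continuous relaxation is $T=\operatorname{conv}X$. A subscript $S\subseteq N$ denotes restriction to the indices in $S$, and $E^S$ is the matrix whose columns are the unit vectors $e_i$, $i\in S$. We write $\|\cdot\|$ for the $L^2$ norm of a random variable or of a function on $(0,1)$. Maxima, minima and inequalities of functions are pointwise, up to null sets. Finally, $A\lesssim B$ means $A\le CB$ for an absolute constant $C$.

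## 2 Related work on decomposition bounds

Diagonal extractions originate in [11], and the best diagonal is computed in [21]. Larger blocks are treated in [12]. Related convexifications of bivariate and rank-one terms appear in [1, 2, 13]. The equivalence between 2×2-decomposability and scaled diagonal dominance is proved in [5, 12]. Exact convex hulls, in general of exponential size, are studied in [7, 20].

Wei, Atamtürk, Gómez and Küçükyavuz [20, §1] point to the lack of non-numerical methods for assessing decomposition relaxations. D. Wei [19] bounds the quality of a diagonal relaxation of cardinality minimization in terms of the degree of diagonal dominance. We know of no earlier determination of the worst-case ratio in (2).

Our main example is a version of the odd cycle, a classical test case for semidefinite bounds on cuts [8]. Triangle inequalities close its gap [3]. What we show is that convex blocks need size $\Omega(n)$ to close a fixed fraction of it.

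The guarantee adapts several known tools: region growing [15], hierarchical partitions of metrics [4, 9], density nets [6], nested nets [14], and McShane's extension formula [16]. Passing from small subproblems to a global solution is in the spirit of the finiteness principles for Lipschitz selections [10]. We prove all the versions that we need.

## 3 The k×k bounds and their dual form

In this section and the next, $S$ ranges over the $k$-element subsets of $N$.

**Definition 3.1** *A* k×k decomposition *of $Q$ is an identity*

$$
Q=\Phi+\sum_SE^S\Pi^S(E^S)^T,\qquad \Phi\succeq0,\quad\Pi^S\succeq0 .
$$

*It is* exact *if $\Phi=0$. Its* bound *is*

$$
\min_{(x,y)\in T}\ x^T\Phi x+q^Tx+c^Ty+\sum_Sg^S(x_S,y_S),
$$

*where $g^S(x_S,y_S)$ is the minimum of $\mathbb E[\xi^T\Pi^S\xi]$ over the random points $(\xi,\eta)$ of $X_S$ with mean $(x_S,y_S)$. The supremum of the bound over all decompositions is $z_k$, and its supremum over the exact ones is $z_k^=$.*

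Thus $g^S$ is the convex envelope of the block over $X_S$. Conditioning on $\eta$ and applying Jensen's inequality gives the perspective formulation of [12, §3.3]. Hence $z_k$ is the optimal bound sought in [12, §4 and Appendix A]. Every bound lies between $z_0$ and $z^*$.

The next lemma restates the duality argument of [12] in probabilistic terms.

**Lemma 3.1** *Let either $k\ge2$ and $z=z_k$, or $k\ge3$, $Q$ be 2×2-decomposable and $z=z_k^=$. For every $\varepsilon>0$ there are a point $(\bar x,\bar y)\in T$, random points $(\xi^S,\eta^S)$ of $X_S$ with mean $(\bar x_S,\bar y_S)$, and a symmetric matrix $\Gamma$ such that:*

1. *$\Gamma_S\succeq\operatorname{Cov}(\xi^S)$ for every $S$;*
2. *all principal submatrices of $\Gamma$ of order at most 3 are positive definite;*
3. *$f(\bar x,\bar y)+\langle Q,\Gamma\rangle\le z+\varepsilon$.*

**Proof:** Consider the compact convex set of tuples $(x,y,(M^S)_S)$ such that, for every $S$,

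$$
(x_S,y_S,M^S)\in\operatorname{conv}\{(\xi,\eta,\xi\xi^T):(\xi,\eta)\in X_S\}.
$$

The bound of a decomposition is the minimum over this set of

$$
x^T\Phi x+q^Tx+c^Ty+\sum_S\langle\Pi^S,M^S\rangle=f(x,y)+\sum_S\langle\Pi^S,M^S-x_Sx_S^T\rangle .
$$

The left side is convex in the tuple and affine in the decomposition. In both cases the admissible decompositions form a nonempty compact convex set. The minimax theorem [17, Corollary 37.3.2] therefore gives $(\bar x,\bar y)$ and finitely supported random points, with $C^S=\operatorname{Cov}(\xi^S)$, such that

$$
z=f(\bar x,\bar y)+\max_{\Phi,\Pi}\sum_S\langle\Pi^S,C^S\rangle .
$$

This maximization is the semidefinite dual of

$$
\inf\{\langle Q,\Gamma\rangle:\ \Gamma_S\succeq C^S\text{ for all }S,\ \ \Gamma\succeq0\},
$$

where $\Gamma\succeq0$ is omitted in the exact case. A large multiple of the identity is strictly feasible, so the two values agree. Take a nearly optimal $\Gamma$ and add a small positive multiple of the identity. □

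We call the random points $(\xi^S,\eta^S)$ *local solutions*. Two local solutions agree on the mean of a common variable, but need not agree on its distribution.

## 4 Instances on which decompositions are weak

The main example applies to a larger class of relaxations. A *convex $k$-splitting* is an identity

$$
f(x,y)=f_0(x,y)+\sum_Sf_S(x_S,y_S)\qquad\text{on }T
$$

in which all the functions are finite and convex. Its bound is obtained by replacing each $f_S$ with its convex envelope over $X_S$ and minimizing over $T$. Every k×k decomposition is a convex $k$-splitting. We allow a constant term in $f$, since it does not affect gaps.

**Theorem 4.1** *Let $n\ge3$, $u_i=1$, and let $l_i\in[0,1]$ be arbitrary. Let*

$$
f(x,y)=\sum_{i=1}^{n-1}(x_i-x_{i+1})^2+(x_n+x_1-1)^2+4\sum_{i\in N}(y_i-x_i).\tag{3}
$$

*Then $Q$ is positive definite and 2×2-decomposable, $z_0=0$ and $z^*=1$. For $1\le k\le n$, every convex $k$-splitting has bound at most $4k/n$.*

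**Proof:** The claims on $Q$ are read off (3). We have $f\ge0$ on $T$, with equality at the point $\bar p$ whose coordinates are all $1/2$. So $z_0=0$.

On $[0,1]^n$ the partial derivatives of the sum of squares in (3) are at most 4. Hence $f(x,y)\ge f(y,y)$ on $X$. No binary vector makes all the squares vanish, and $f(0,0)=1$. So $z^*=1$.

Let $L=\lceil n/(2k)\rceil$. Define a sequence $(\varphi_i)_{i\in\mathbb Z}$ by

$$
\varphi_i=-\frac12+\frac{\min\{i,L\}}L\quad(0\le i\le n),\qquad\varphi_{i+n}=-\varphi_i .
$$

Let $p^t\in T$ be the point with $x_i=y_i=\frac12+\varphi_{i+t}$. Then $f(p^t)=1/L$, and $\bar p$ is the midpoint of $p^t$ and $p^{t+n}$. For a convex function $g$ on $T$ put

$$
\Delta_t(g)=\tfrac12\big(g(p^t)+g(p^{t+n})\big)-g(\bar p)\ \ge0 .
$$

Each variable is fractional in $p^t$ for exactly $L-1$ values of $t\in\{1,\dots,n\}$. Given $S$, there are therefore at least $n-k(L-1)>n/2$ values of $t$ for which $p^t_S$ and $p^{t+n}_S$ both lie in $X_S$. For each of them, the envelope of $f_S$ at $\bar p$ is at most $f_S(\bar p)+\Delta_t(f_S)$. By averaging, it is at most

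$$
f_S(\bar p)+\frac2n\sum_{t=1}^n\Delta_t(f_S).
$$

Summing over $S$ and using $\Delta_t(f_0)\ge0$, the bound is at most

$$
f(\bar p)+\frac2n\sum_{t=1}^n\Delta_t(f)=\frac2L\le\frac{4k}n .\qquad\square
$$

**Remark 4.1** *The obstruction is the convexity of the pieces. If all $l_i=1$, then on $T$ the function (3) equals*

$$
\sum_{i=2}^{n-1}\big[(x_1-x_i)^2+(x_i-x_{i+1})^2-(x_1-x_{i+1})^2\big]+\big[(x_1-x_n)^2+(x_n+x_1-1)^2\big].
$$

*At binary points the last bracket equals 1 and the others are nonnegative. Thus indefinite 3×3 blocks close the whole gap.*

The next proposition shows that three hypotheses of the guarantee in Section 5 are needed.

**Proposition 4.1**

1. *There is a 2×2-decomposable instance with $z_1=z_0<z^*$.*
2. *The instance (3) has $z_2^==z_0<z^*$.*
3. *For every odd $m\ge3$ there is an instance with $n=2m-1$ such that $Q$ has an exact 3×3 decomposition and $z_k=z_0<z^*$ for all $k<n/2$.*

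**Proof:** (1) Take $f=(x_1-x_2-\frac12)^2$ and $l_i=u_i=1$. Then $z_0=0$ and $z^*=1/4$. Since $(1,1)$ is in the kernel of $Q$, no nonzero diagonal can be extracted.

(2) In an exact 2×2 decomposition, the block of each of the $n$ cycle edges has off-diagonal entry $\pm1$, and so has trace at least 2. The trace of $Q$ is $2n$. Hence the nonzero blocks are the rank-one blocks displayed in (3). Each square in (3) vanishes at two complementary binary points, so the relaxed objective is 0 at $\bar p$.

(3) Take variables $x_1,\dots,x_m$ with $l=u=1$, and variables $v_1,\dots,v_{m-1}$ with $l=0$ and $u=m$. With the constants $v_0=0$ and $v_m=m/2$, let

$$
f=\sum_{j=1}^m(v_j-v_{j-1}-x_j)^2 .
$$

Since $m$ is odd, $z^*>0$. Set the indicators of the $v_j$ to 1, and let $\bar p$ have $x_j=1/2$ and $v_j=j/2$. Then $f(\bar p)=0=z_0$.

If $|S|<m$, some $x_j$ is outside $S$. Keep it at $1/2$, give half of the other $x$-variables the value 1 and half the value 0, and let $v$ consist of the partial sums. This point and its reflection through $\bar p$ lie in $T$, are zeros of $f$, and are feasible on $S$. Every convex piece is affine between them, because the sum of the pieces is. So the envelope of $f_S$ agrees with $f_S$ at $\bar p$. As this holds for every $S$, the bound is 0. □

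## 5 A matching guarantee for 2×2-decomposable matrices

**Theorem 5.1** *There is an absolute constant $\gamma>0$ such that every instance of (1) with $0\le l_i\le u_i<\infty$ and 2×2-decomposable $Q$ satisfies*

$$
z_k-z_0\ \ge\ \gamma\,\frac kn\,(z^*-z_0)\qquad\text{for }2\le k\le n .
$$

*For $k\ge3$ the same inequality holds with $z_k^=$ in place of $z_k$.*

By [12, Theorem 5.1] or [5], a positive diagonal scaling makes a 2×2-decomposable matrix weakly diagonally dominant. Rescaling the variables preserves the form of (1) and all the bounds. We may therefore assume that

$$
x^TQx=\sum_{i<j}w_{ij}(x_i-\sigma_{ij}x_j)^2+\sum_iw_ix_i^2,\qquad w_{ij},w_i\ge0,\quad\sigma_{ij}=\pm1 .\tag{4}
$$

Fix $(\bar x,\bar y)$, $\Gamma$ and the local solutions given by Lemma 3.1. We will round them to a random point of $X$.

### 5.1 A metric and a hierarchy

Call the vectors $\pm e_i$ *signed variables*. On the signed variables and the origin, define

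$$
d(a,b)=\sqrt{(a-b)^T\Gamma(a-b)} .
$$

Any three of these vectors involve at most three coordinates, so $d$ is a metric by Lemma 3.1(2). Put

$$
\nu_i=d(e_i,0),\qquad\delta(i,j)=\min\{d(e_i,e_j),\,d(e_i,-e_j)\}.
$$

Then $\delta$ is a metric on $N$, and $|\nu_i-\nu_j|\le\delta(i,j)$. By (4),

$$
\langle Q,\Gamma\rangle=\sum_{i<j}w_{ij}\,d(e_i,\sigma_{ij}e_j)^2+\sum_iw_i\nu_i^2\ \ge\ \sum_{i<j}w_{ij}\,\delta(i,j)^2 .\tag{5}
$$

A *hierarchy* on $N$ is a rooted tree of subsets, called nodes. Its root is $N$, its leaves are the singletons, and every other node is partitioned by its two or more children. For $i\ne j$, consider the smallest node containing both, and its two children that contain $i$ and $j$. Let $\rho_{ij}$ be the larger of the diameters of these two *children*.

**Proposition 5.1** *Let $\delta$ be any metric on $N$, let $w_{ij}\ge0$, and put $\mathcal E=\sum_{i<j}w_{ij}\delta(i,j)^2$.*

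1. *There is a binary hierarchy with $\sum_{i<j}w_{ij}\rho_{ij}^2\le16\,n\,\mathcal E$.*
2. *For every integer $1\le h\le n$ there is a hierarchy with at most $4h$ children per node, depth at most $n/h+1$, and $\sum_{i<j}w_{ij}\rho_{ij}^2\lesssim(n/h)\,\mathcal E$.*

The proof is in Appendix A. If $k<40$ we use the first hierarchy. Otherwise we use the second, with $h=\lfloor k/40\rfloor$. In both cases the number $b$ of children of any node satisfies $8(b+1)\le\max\{k,24\}$, and

$$
\text{depth}\lesssim\frac nk,\qquad\sum_{i<j}w_{ij}\rho_{ij}^2\lesssim\frac nk\langle Q,\Gamma\rangle .\tag{6}
$$

### 5.2 Quantile functions and representatives

Let $a=se_i$ be a signed variable. For $S\ni i$ put $\zeta_a^S=s(\xi_i^S-\bar x_i)$, and let $F_a^S$ be its quantile function on $(0,1)$. The monotone coupling of two real random variables minimizes their $L^2$ distance [18, §2.2]. Hence, when $S$ contains the indices of $a$ and $b$,

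$$
\|F_a^S-F_b^S\|\le\|\zeta_a^S-\zeta_b^S\|\le d(a,b),\qquad\|F_a^S\|\le d(a,0),\qquad\int F_a^S=0 .\tag{7}
$$

Let $I_a=(1-\bar y_i,1)$ if $s=1$, and $I_a=(0,\bar y_i)$ if $s=-1$. Define step functions $\mathrm{lo}_a\le\mathrm{hi}_a$ as follows. Outside $I_a$ both equal $-s\bar x_i$. On $I_a$ they are the endpoints of the interval $s([l_i,u_i]-\bar x_i)$.

Because $l_i\ge0$, both functions are nondecreasing, and $\mathrm{lo}_a\le F_a^S\le\mathrm{hi}_a$ for every $S\ni i$. The numbers

$$
\mu_a^+=\int\mathrm{hi}_a,\qquad\mu_a^-=-\int\mathrm{lo}_a
$$

are the slacks $u_i\bar y_i-\bar x_i$ and $\bar x_i-l_i\bar y_i$, in this order if $s=1$ and in the opposite order if $s=-1$. For $t\ge0$ define the following subsets of $L^2(0,1)$:

$$
\begin{aligned}
U_a(t)&=\Big\{g:\ g\ge\mathrm{lo}_a,\ \int(\mathrm{hi}_a-g)_+\le t\mu_a^+\Big\},\\
D_a(t)&=\Big\{g:\ g\le\mathrm{hi}_a,\ \int(g-\mathrm{lo}_a)_+\le t\mu_a^-\Big\},\\
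K_a(t)&=U_a(t)\cap D_a(t).
\end{aligned}
$$

A member of $K_a(t)$ describes a feasible random value of the variable whose expected slacks are at most $t$ times those of $(\bar x,\bar y)$. In particular $F_a^S\in K_a(1)$.

The set $U_a(t)$ is closed upwards, and the minimum of members of $U_a(t)$ and $U_a(t')$ lies in $U_a(t+t')$. Symmetrically, $D_a(t)$ is closed downwards, and the maximum of members of $D_a(t)$ and $D_a(t')$ lies in $D_a(t+t')$.

**Definition 5.1** *A* selection *on a set $Z$ of signed variables is a family of functions $F_a\in K_a(24)$, $a\in Z$, with $\|F_a\|\le24\,d(a,0)$ and $\|F_a-F_b\|\le24\,d(a,b)$.*

**Lemma 5.1** *Every set $Z$ of at most $\max\{k,24\}$ signed variables has a selection.*

**Proof:** If $|Z|\le k$, take the quantile functions of one local solution.

Otherwise $2<|Z|\le24$. For each pair of distinct $a,b\in Z$, choose a local solution containing both. It gives $p_{ab}\in K_a(1)$ and $p_{ba}\in K_b(1)$ with $\|p_{ab}-p_{ba}\|\le d(a,b)$. Put

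$$
p_a^-=\min_{b\ne a}p_{ab},\qquad p_a^+=\max_{b\ne a}p_{ab},\qquad M=\max_{a\ne b}\frac{|p_{ab}-p_{ba}|}{d(a,b)} .
$$

Then $p_a^-\in U_a(24)$, $p_a^+\in D_a(24)$ and $\|M\|\le\binom{24}2^{1/2}<24$. Also $p_b^-\le p_a^++M\,d(a,b)$ for all $a,b$. Hence

$$
F_a=\max_{b\in Z}\big(p_b^--M\,d(a,b)\big)
$$

satisfies $p_a^-\le F_a\le p_a^+$ and $|F_a-F_b|\le M\,d(a,b)$. Finally, $|F_a|\le\sum_{b\ne a}|p_{ab}|$ gives the bound on $\|F_a\|$. □

The next lemma shows that eight variables can stand in for a set of any size. It relies on one of the two pieces of a semicontinuous domain being a single point.

**Lemma 5.2** *Every nonempty set $J$ of signed variables has a nonempty subset $\operatorname{Rep}(J)$, of size at most 8, with the following property. Let $a\in J$, let $F$ be a selection on a set containing $a$ and $\operatorname{Rep}(J)$, and put*

$$
v_a=\max_{r\in\operatorname{Rep}(J)}|F_a-F_r| .
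$$

1. *If $g\in U_r(t)$ for all $r\in\operatorname{Rep}(J)$, then $g+v_a\in U_a(t+24)$.*
2. *If $g\in D_r(t)$ for all $r\in\operatorname{Rep}(J)$, then $g-v_a\in D_a(t+24)$.*

**Proof:** The map $g(\theta)\mapsto-g(1-\theta)$ exchanges $D_a(t)$ and $U_{-a}(t)$. It is therefore enough to find four representatives that give (1).

The function $\mathrm{lo}_a$ equals $\alpha_a$ on $(0,\theta_a)$ and $\beta_a\ge\alpha_a$ on $(\theta_a,1)$, where

$$
(\theta_a,\alpha_a,\beta_a)=
\begin{cases}(1-\bar y_i,\ -\bar x_i,\ l_i-\bar x_i)&\text{if }a=e_i\text{ (positive)},\\ (\bar y_i,\ \bar x_i-u_i,\ \bar x_i)&\text{if }a=-e_i\text{ (negative)}.\end{cases}
$$

It coincides with $\mathrm{hi}_a$ on $(0,\theta_a)$ if $a$ is positive, and on $(\theta_a,1)$ if $a$ is negative. Choose in $J$, when they exist:

- an element $r_1$ with the largest $\alpha$;
- a positive element $r_2$ with the largest $\beta$;
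- a negative element $r_3$ with the smallest $\theta$;
- an element $r_4$ with the smallest $\mu^+$.

We first show that $g+v_a\ge\mathrm{lo}_a$. On $(0,\theta_a)$ we have $g\ge\alpha_{r_1}\ge\alpha_a$. For the rest, let $r$ be whichever of $r_2,r_3$ has the sign of $a$. Wherever $\mathrm{lo}_r=\mathrm{hi}_r$ we have $g\ge F_r$, and so

$$
g+v_a\ge F_a\ge\mathrm{lo}_a .
$$

If $a$ is negative, this covers $(\theta_a,1)\subseteq(\theta_r,1)$. If $a$ is positive, it covers $(0,\theta_r)$, while on $(\theta_r,1)$ we have $g\ge\beta_r\ge\beta_a$.

Next, $v_a\ge F_a-\mathrm{hi}_{r_4}$, so

$$
\mathrm{hi}_a-g-v_a\le(\mathrm{hi}_a-F_a)+(\mathrm{hi}_{r_4}-g).
$$

The positive part has integral at most $24\mu_a^++t\mu_{r_4}^+\le(t+24)\mu_a^+$. □

### 5.3 Rounding along the hierarchy

**Proposition 5.2** *There is a random point $(\xi,\eta)$ of $X$ such that $\mathbb E\eta=\bar y$ and*

$$
\mathbb E[u_i\eta_i-\xi_i]\lesssim\frac nk(u_i\bar y_i-\bar x_i),\qquad\mathbb E[\xi_i-l_i\eta_i]\lesssim\frac nk(\bar x_i-l_i\bar y_i)\qquad(i\in N),\tag{8}
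$$

$$
\mathbb E\,(\xi-\bar x)^TQ(\xi-\bar x)\lesssim\frac nk\langle Q,\Gamma\rangle .\tag{9}
$$

**Proof:** We first fix signs. We then pass functions down the hierarchy, and evaluate those at the leaves at uniform random arguments.

*Step 1: signs.* Call a node $J$ *narrow* if $\operatorname{diam}J\le\nu_i/2$ for all $i\in J$. Singletons are narrow, and so are descendants of narrow nodes. Hence the maximal narrow nodes partition $N$. Moreover,

$$
J\text{ not narrow}\quad\Longrightarrow\quad\nu_i\le3\operatorname{diam}J\ \text{ for all }i\in J.\tag{10}
$$

In each maximal narrow node $J$, fix an index $o$ and choose signs $s_i$ with $d(s_ie_i,e_o)=\delta(i,o)$. For distinct $i,j\in J$,

$$
d(s_ie_i,-s_je_j)\ge2\nu_o-2\operatorname{diam}J\ge\nu_o>\operatorname{diam}J .
$$

Since also $\nu_i,\nu_j\le\frac32\nu_o$, it follows that

$$
d(s_ie_i,s_je_j)=\delta(i,j),\qquad\nu_i+\nu_j\le3\,d(s_ie_i,-s_je_j).\tag{11}
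$$

We identify every narrow node with its set of signed variables $s_ie_i$, and fix its representatives by Lemma 5.2.

*Step 2: maximal narrow nodes.* For every narrow node $J$ we will construct functions $G_r^J$, $r\in\operatorname{Rep}(J)$, such that

$$
G_r^J\in K_r\big(24+48\operatorname{depth}(J)\big),\qquad\|G_r^J-G_{r'}^J\|\le24\,d(r,r').\tag{12}
$$

For a maximal narrow $J$ we also fix one representative $r_J$, and construct a random variable $\Theta_J$ that is uniform on $(0,1)$.

If $k<40$ or $J=N$, take any selection on $\operatorname{Rep}(J)$ as the $G_r^J$, and let the $\Theta_J$ be independent.

Otherwise $J$ has a parent $H$, which is not narrow. For each such $H$, choose one $k$-set $S(H)$ containing the indices of the representatives of all its narrow children. Draw one sample of the corresponding local solution, independently for different $H$. Put $G_r^J=F_r^{S(H)}$, and choose a uniform $\Theta_J$ such that

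$$
G_{r_J}^J(\Theta_J)=\zeta_{r_J}^{S(H)} .\tag{13}
$$

To do so, draw $\Theta_J$ uniformly from the interval on which the quantile function takes the sampled value.

In all cases (12) holds, and $\|G_r^J\|\le24\,d(r,0)$.

*Step 3: descent.* Let $J$ be a narrow node that is not a singleton. Its *reference* $\hat J$ is the largest narrow node containing $J$ with

$$
\lfloor\log_2\operatorname{diam}\hat J\rfloor=\lfloor\log_2\operatorname{diam}J\rfloor .
$$

By Lemma 5.1 there is a single selection $F$ on the representatives of $\hat J$ and of all the children of $J$. With $r$ ranging over $\operatorname{Rep}(\hat J)$, put

$$
g^+=\max_rG_r^{\hat J},\qquad g^-=\min_rG_r^{\hat J},\qquad v_a=\max_r|F_a-F_r| .
$$

For a child $J'$ of $J$ and $a\in\operatorname{Rep}(J')$, define

$$
G_a^{J'}=\min\big\{\max\{F_a,\ g^--v_a\},\ g^++v_a\big\}.
$$

Let $t=24+48\operatorname{depth}(J)$. Lemma 5.2, applied to $\hat J$, gives $g^++v_a\in U_a(t+24)$ and $g^--v_a\in D_a(t+24)$. Since

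$$
\min\{F_a,g^++v_a\}\le G_a^{J'}\le\max\{F_a,g^--v_a\},
$$

we get $G_a^{J'}\in K_a(t+48)$.

We have $|v_a-v_b|\le|F_a-F_b|$ pointwise. So for any two children $J',J''$ of $J$, equal or not,

$$
\|G_a^{J'}-G_b^{J''}\|\le\|F_a-F_b\|\le24\,d(a,b).\tag{14}
$$

This proves (12) for the children. Also, for $r\in\operatorname{Rep}(\hat J)$,

$$
\|G_a^{J'}-G_r^{\hat J}\|\le\|g^+-g^-\|+\|v_a\|\lesssim\operatorname{diam}\hat J .\tag{15}
$$

We claim that for all narrow nodes $J'\subseteq J$ and all their representatives,

$$
\|G_a^{J'}-G_r^J\|\lesssim\operatorname{diam}J .\tag{16}
$$

For $J'=J$ this is (12). Otherwise, start at $J'$ and repeatedly move to the reference of the parent, until $\hat J$ is reached. The successive references have strictly increasing values of $\lfloor\log_2\operatorname{diam}\rfloor$. The errors in (15) therefore sum to $O(\operatorname{diam}\hat J)=O(\operatorname{diam}J)$. If $J\ne\hat J$, the parent of $J$ also has reference $\hat J$, and one more use of (15) proves (16).

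*Step 4: the random point.* Let $J$ be the maximal narrow node containing $i$. Put $a=s_ie_i$ and $G_i=G_a^{\{i\}}$, and define

$$
\xi_i=\bar x_i+s_iG_i(\Theta_J),\qquad\eta_i=\mathbf 1[\Theta_J\in I_a].
$$

Since $\mathrm{lo}_a\le G_i\le\mathrm{hi}_a$, this point is almost surely feasible, and $\mathbb E\eta_i=\bar y_i$. Its two expected slacks are $\int(\mathrm{hi}_a-G_i)$ and $\int(G_i-\mathrm{lo}_a)$. So (8) follows from (12) and the depth bound in (6).

*Step 5: the quadratic term.* Write $\chi=\xi-\bar x$. By Step 2, (16) and narrowness,

$$
\|\chi_i\|\lesssim\nu_i .\tag{17}
$$

We claim that for $i\ne j$ and $\sigma=\pm1$,

$$
\|\chi_i-\sigma\chi_j\|\lesssim\rho_{ij}+d(e_i,\sigma e_j).\tag{18}
$$

Let $H$ be the smallest node containing $i$ and $j$, and let $J_i\ni i$ and $J_j\ni j$ be its children. There are three cases.

(a) *$H$ is narrow.* If $\sigma=-s_is_j$, then (18) follows from (11) and (17). If $\sigma=s_is_j$, the left side of (18) equals $\|G_i-G_j\|$. Applying (16) inside $J_i$ and $J_j$, and (14) between them, bounds it by $O(\rho_{ij}+\delta(i,j))$.

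(b) *$H$ is not narrow, and either $k<40$ or one of $J_i,J_j$ is not narrow.* If $k<40$, then $H=J_i\cup J_j$, so $\operatorname{diam}H\le2\rho_{ij}+\delta(i,j)$. In either situation (10) gives $\nu_i+\nu_j\lesssim\rho_{ij}+\delta(i,j)$, and (17) applies.

(c) *$H$ is not narrow, $k\ge40$, and $J_i,J_j$ are narrow.* Both children are then maximal narrow nodes. Put $r=r_{J_i}$, $r'=r_{J_j}$ and $S=S(H)$. By (13) and (16),

$$
\|\chi_i-s_i\zeta_r^S\|+\|\chi_j-s_j\zeta_{r'}^S\|\lesssim\rho_{ij}.
$$

By (7) and (11),

$$
\|s_i\zeta_r^S-\sigma s_j\zeta_{r'}^S\|\le d(s_ir,\sigma s_jr')\le2\rho_{ij}+d(e_i,\sigma e_j).
$$

This proves (18). Substituting (17) and (18) into (4), and using (5) and (6), gives (9). □

### 5.4 From the rounded point to the bound

**Proof of Theorem 5.1:** Let $(x^0,y^0)$ minimize $f$ over $T$. The Karush–Kuhn–Tucker conditions give

$$
f(x,y)-z_0=(x-x^0)^TQ(x-x^0)+\psi(x,y),
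$$

where $\psi$ is a nonnegative combination of the functions $u_iy_i-x_i$, $x_i-l_iy_i$, $y_i$ and $1-y_i$. Let $M=Cn/k$, where $C\ge1$ bounds the constants in (8) and (9). Then $\mathbb E\,\psi(\xi,\eta)\le M\psi(\bar x,\bar y)$. With $z$ as in Lemma 3.1,

$$
\begin{aligned}
z^*-z_0&\le\mathbb E f(\xi,\eta)-z_0\\
&\le2(\bar x-x^0)^TQ(\bar x-x^0)+2M\langle Q,\Gamma\rangle+M\psi(\bar x,\bar y)\\
&\le2M\big(f(\bar x,\bar y)+\langle Q,\Gamma\rangle-z_0\big)\\
&\le2M(z+\varepsilon-z_0).
\end{aligned}
$$

Let $\varepsilon\to0$ and take $\gamma=1/(2C)$. □

Theorems 4.1 and 5.1 together prove (2), whose right inequality is trivial for $n=2$.

**Corollary 5.1** *Under the hypotheses of Theorem 5.1, add constraints $Ax+By\le b$ to (1) and to its relaxations. Assume that the continuous relaxation is feasible, with optimal multipliers $\lambda\ge0$ for these constraints. Let*

$$
z_\lambda=\min_{(x,y)\in X}\ f(x,y)+\lambda^T(Ax+By-b).
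$$

*Then the constrained bounds satisfy $z_k-z_0\ge\gamma\frac kn(z_\lambda-z_0)$.*

**Proof:** The Lagrangian problem has the form (1), and its continuous relaxation has value $z_0$. For every decomposition, its bound is at most the constrained bound. Apply Theorem 5.1 to it. □

## 6 Conclusions

For problem (1) with a 2×2-decomposable Hessian, blocks of size $\Omega(n)$ are necessary to guarantee a fixed fraction of the gap, and blocks of size $k\ge2$ always close a fraction $\Omega(k/n)$. A better worst-case order cannot come from a better choice of convex pieces. Remark 4.1 points to indefinite blocks as one way around this limit.

The constant $\gamma$ produced by the proof is very small, and we have not tried to optimize it. The guarantee does not cover intervals with $l_i<0<u_i$. With side constraints it refers to the Lagrangian bound of Corollary 5.1, not to the integer optimum.

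## A Proof of Proposition 5.1

For $A\subseteq Y\subseteq N$ we use three sums over pairs of points of $Y$:

- $\mathcal E(Y)$ is the sum of $w_{ij}\delta(i,j)^2$ over all pairs;
- $\operatorname{inc}_Y(A)$ is the same sum over the pairs with at least one end in $A$;
- $\operatorname{cut}_Y(A)$ is the sum of $w_{ij}$ over the pairs with exactly one end in $A$.

We write $B(o,r)$ for the open ball in $N$. The first lemma is a form of region growing for squared distances.

**Lemma A.1** *Let $o\in Y$, $r>0$ and $B=B(o,r)\cap Y$. If $|B|\le m$ and $\operatorname{inc}_Y(B)\le\beta$, then some set $A$ with $o\in A\subseteq B$ satisfies*

$$
r^2\operatorname{cut}_Y(A)\le2\big(m\operatorname{inc}_Y(A)+|A|\,\beta\big).
$$

**Proof:** If $\beta=0$, take $A=\{o\}$. Otherwise, order the $p$ points of $B$ by their distances $0=t_1\le\dots\le t_p$ from $o$, and put $t_{p+1}=r$. Let $A_j$ consist of the first $j$ points, and set

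$$
\Delta_j=t_{j+1}-t_j,\qquad V_j=\sum_{\ell\le j}\operatorname{cut}_Y(A_\ell)\,\Delta_\ell^2 .
$$

The length of a pair is at least the sum of the $\Delta_\ell$ over the cuts that it crosses. Hence $V_j\le\operatorname{inc}_Y(A_j)\le\beta$.

Suppose that no $A_j$ works. Then

$$
r^2\operatorname{cut}_Y(A_j)>2(mV_j+j\beta)\ge4\sqrt{m\beta jV_j}.
$$

Whenever $\Delta_j>0$, we get $V_j>0$ and

$$
\sqrt j\,\Delta_j^2<\frac{r^2(V_j-V_{j-1})}{4\sqrt{m\beta V_j}}\le\frac{r^2\big(\sqrt{V_j}-\sqrt{V_{j-1}}\big)}{2\sqrt{m\beta}} .
$$

Thus $\sum_j\sqrt j\,\Delta_j^2<r^2/(2\sqrt m)$. Since $\sum_{j\le p}j^{-1/2}\le2\sqrt m$, the Cauchy–Schwarz inequality gives $r^2=(\sum_j\Delta_j)^2<r^2$, a contradiction. □

**Proof of Proposition 5.1(1):** We show by induction that every set $Y$ of $p$ points has a binary hierarchy with $\sum w_{ij}\rho_{ij}^2\le16p\,\mathcal E(Y)$.

Let $p\ge2$ and $D=\operatorname{diam}Y$. The open balls of radius $D/2$ around the two ends of a diameter are disjoint, so one of them contains at most $p/2$ points of $Y$. Apply Lemma A.1 to it with $m=p/2$ and $\beta=\mathcal E(Y)$. We obtain a set $A$ of $j\le p/2$ points with

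$$
D^2\operatorname{cut}_Y(A)\le8\Big(\frac p2\operatorname{inc}_Y(A)+j\,\mathcal E(Y)\Big).
$$

Split $Y$ into $A$ and $Y\setminus A$. We have $\mathcal E(Y\setminus A)=\mathcal E(Y)-\operatorname{inc}_Y(A)$ and $\mathcal E(A)\le\operatorname{inc}_Y(A)\le\mathcal E(Y)$. Therefore

$$
\Lambda:=p\,\mathcal E(Y)-j\,\mathcal E(A)-(p-j)\,\mathcal E(Y\setminus A)\ \ge\ j\,\mathcal E(Y)+(p-2j)\operatorname{inc}_Y(A).
$$

The right side is at least $j\,\mathcal E(Y)$, and also at least $\frac p2\operatorname{inc}_Y(A)$. So the separated pairs contribute at most $D^2\operatorname{cut}_Y(A)\le16\Lambda$, which completes the induction. □

Part (2) needs two further partitions. The first cuts $N$ into small cells.

**Lemma A.2** *Let $R_i>0$ satisfy $|R_i-R_j|\le\delta(i,j)$ and $|B(i,R_i)|\le m$ for all $i,j\in N$. Then $N$ has a partition into cells $A$, each with a center $o\in A$ such that $A\subseteq B(o,R_o/5)$, for which*

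$$
\sum_{i<j\text{ in different cells}}w_{ij}\min\{R_i,R_j\}^2\le216\,m\,\mathcal E(N).
$$

**Proof:** Put $\beta_i=\operatorname{inc}_N(B(i,R_i/2))$. If $\delta(i,j)<R_i/2$, then $i\in B(j,R_j)$. Hence each pair contributes to at most $2m$ of the $\beta_i$, and $\sum_i\beta_i\le2m\,\mathcal E(N)$.

Let $Y$ be the set of points not yet assigned to a cell. Pick $o\in Y$, and apply Lemma A.1 with $r=R_o/5$ and $\beta=\operatorname{inc}_N(B(o,r))$. Make the resulting set $A$ a cell, and repeat.

Every $i\in A$ has $4r\le R_i\le6r$. Thus $B(o,r)\subseteq B(i,R_i/2)$ and $\beta\le\beta_i$, so

$$
r^2\operatorname{cut}_Y(A)\le2m\operatorname{inc}_Y(A)+2\sum_{i\in A}\beta_i .
$$

Over all steps, the right sides sum to at most $6m\,\mathcal E(N)$. A pair cut at this step has $\min\{R_i,R_j\}\le6r$, which gives the claim. □

The second partition has few parts, and each part is either far from a given set $P$ or well separated near $P$.

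**Lemma A.3** *Let $P,Y\subseteq N$ with $1\le|P|\le h$ and $|Y|\ge2$. Then $Y$ has a partition into at least 2 and at most $3h+1$ parts such that, for every part $A$,*

$$
\operatorname{diam}A\lesssim\delta(i,P)+\delta(i,j)\qquad(i\in A,\ j\in Y\setminus A).
$$

**Proof:** Replacing each point of $P$ by a nearest point of $Y$ at most doubles $\delta(i,P)$ for $i\in Y$. So assume that $P\subseteq Y$.

Put $\lambda_\ell=100^{-\ell}\operatorname{diam}Y$. Choose $P_0\subseteq P_1\subseteq\dots$ so that $P_\ell$ is a maximal subset of $P$ with pairwise distances at least $\lambda_\ell$. Every point of $P$ is then at distance less than $\lambda_\ell$ from $P_\ell$.

For $\ell\ge1$ and $p\in P_\ell$, call $(p,\ell)$ *crowded* if another point of $P_\ell$ is within $10\lambda_\ell$ of $p$, and *isolated* otherwise. If $(p,\ell)$ is crowded and $p\in P_{\ell-1}$, such a neighbor lies in $P_\ell\setminus P_{\ell-1}$, and different $p\in P_{\ell-1}$ have different neighbors. So level $\ell$ has at most $2|P_\ell\setminus P_{\ell-1}|$ crowded pairs, and there are at most $2h$ in total.

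Let $p_\ell(i)$ be a point of $P_\ell$ nearest to $i$. If $(p,\ell)$ is isolated and $\delta(i,p)<5\lambda_\ell$, then $p_\ell(i)=p$. Stop each $i\in Y$ at the first level $\ell\ge1$ at which one of the following holds, and label it as indicated.

- (a) $\delta(i,P_\ell)\ge3\lambda_\ell$. The label is $0$ if $\ell=1$, and otherwise the crowded pair $(p_{\ell-1}(i),\ell-1)$.
- (b) $\delta(i,P_\ell)<3\lambda_\ell$ and $(p_\ell(i),\ell)$ is isolated. The label is this isolated pair.

Every point stops, because all pairs are isolated for large $\ell$. The parts are the sets of points with equal labels.

*Number of parts.* Suppose that $(p,\ell')$ is isolated and $\ell'<\ell$. Then every point within $3\lambda_\ell$ of $p$ has stopped by level $\ell'$. So each $p$ occurs in at most one label of type (b), and there are at most $3h+1$ parts. The part labeled $0$ misses $P$, and every other part has diameter at most $6\lambda_1<\operatorname{diam}Y$. So there are at least two parts.

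*Diameters.* If $i\in A$ stops at level $\ell$ by (a), then $\operatorname{diam}A\le600\lambda_\ell$ and $\delta(i,P)\ge2\lambda_\ell$, as required.

If $i\in A$ stops by (b) with label $(p,\ell)$, then $\operatorname{diam}A\le6\lambda_\ell$. It suffices to show that $\delta(i,P)+\delta(i,j)<\lambda_\ell$ implies $j\in A$. Under this assumption $\delta(j,P_{\ell'})<2\lambda_{\ell'}$ for all $\ell'\le\ell$, so $j$ does not stop by (a) at these levels. If $j$ stopped by (b) with label $(p',\ell')$ and $\ell'<\ell$, we would have $\delta(i,p')<3\lambda_{\ell'}$, and $i$ would have stopped by level $\ell'$. Finally, $\delta(j,p)<4\lambda_\ell$, so $j$ stops at level $\ell$ with label $(p,\ell)$. □

**Proof of Proposition 5.1(2):** Let $m=\lceil n/h\rceil$. We first build a hierarchy with at most $3h+1$ children per node and $\sum w_{ij}\rho_{ij}^2\lesssim m\,\mathcal E(N)$. If $m\ge n$, part (1) provides one, so assume that $m<n$.

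Let $R_i$ be the $(m+1)$-th smallest of the distances $\delta(i,j)$, $j\in N$, counting $j=i$. These radii satisfy the hypotheses of Lemma A.2, which gives cells of at most $m$ points.

Scan the points in order of nondecreasing $R_i$. Put $i$ into $P$ if its closed ball of radius $R_i$ is disjoint from those of the points already chosen. Each such ball has more than $m$ points, so $|P|\le h$. Also $\delta(i,P)\le2R_i$ for every $i$.

Apply Lemma A.3 recursively to the set of cell centers, always with this $P$. Then replace each center by its cell, and refine each cell by part (1). Pairs within a cell contribute at most $16m\,\mathcal E(N)$ in total.

Let $i$ and $j$ lie in different cells, with centers $o$ and $o'$. Let $A$ be the part containing $o$ at the step that separates $o$ from $o'$. Then

$$
\operatorname{diam}A\lesssim R_o+\delta(o,o')\lesssim R_i+R_j+\delta(i,j).
$$

Every cell centered in $A$ has radius at most $(R_o+\operatorname{diam}A)/5$, so the union of these cells obeys the same estimate. The same holds on the side of $j$. Since $|R_i-R_j|\le\delta(i,j)$, we obtain

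$$
\rho_{ij}\lesssim\min\{R_i,R_j\}+\delta(i,j).
$$

By Lemma A.2, these pairs contribute $O(m\,\mathcal E(N))$.

It remains to reduce the depth. Process the nodes from the root downwards. While the current node has at most $h$ children and one of them is not a singleton, replace that child by its own children. No $\rho_{ij}$ increases, and the node ends with at most $(h-1)+(3h+1)=4h$ children. Afterwards every internal node has either more than $h$ children or only singleton children. Along a path from the root, every step except the last therefore discards at least $h$ points, and the depth is at most $n/h+1$. □
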